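# LOWER BOUNDS FOR THE NUMBER OF SUBSPACES IN THE SUBDIFFERENTIAL FORMULA FOR SUPREMUM FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Hantoute–López–Zălinescu formula for the subdifferential of a supremum of convex functions is an intersection over subspaces. One subspace suffices when the domain $D$ of the supremum has nonempty relative interior. We ask how many are needed otherwise, if they may depend on $D$ and on the base point but not on the functions. Let $D$ be the domain of a proper lower semicontinuous convex function on a separable Banach space, and let $D$ be infinite dimensional. We characterize when countably many subspaces suffice. In all other cases at least $\mathfrak d$ (the dominating number) are needed, and this bound is attained in every nonreflexive separable space. If the space is superreflexive and the affine hull of $D$ is closed, the least number is either $1$ or exactly the cofinality of the Lebesgue null ideal. We also find all the sets to which the closure condition of Li and Ng can be restricted without losing the formula on $D$.

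## 1. Introduction

Let $X$ be a real Banach space, and let $\{f_i:i\in I\}$ be a nonempty family of proper convex functions on $X$, each with a continuous affine minorant. Put

$$\psi:=\sup_{i\in I}f_i,\qquad \psi_{\rm cl}:=\sup_{i\in I}\operatorname{cl}f_i,\qquad D:=\operatorname{dom}\psi\ne\emptyset .$$

We call such a family a *family on $D$*. The problem of computing $\partial\psi$ from the $f_i$ goes back to Valadier [20], Brøndsted [5], and others. For $x\in D$ and a subspace $L\ni x$, write $I_\epsilon(x):=\{i:f_i(x)\ge\psi(x)-\epsilon\}$ and

$$S_L(x):=\bigcap_{\epsilon>0}\operatorname{cl}\Big(\operatorname{co}\bigcup_{i\in I_\epsilon(x)}\partial_\epsilon f_i(x)+\mathrm N_{L\cap D}(x)\Big).$$

Let $\mathcal F_x$ be the set of finite-dimensional subspaces containing $x$. Hantoute, López, and Zălinescu [9] proved that

$$\partial\psi(x)=\bigcap_{L\in\mathcal F_x}S_L(x)\quad\text{for each }x\in D \tag{1.1}$$

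whenever $\operatorname{cl}\psi=\psi_{\rm cl}$ on $X$. Li and Ng [13] weakened this hypothesis to

$$\operatorname{cl}\psi=\psi_{\rm cl}\quad\text{on }\bigcup_{\dim L<\infty}\operatorname{cl}(L\cap D). \tag{1.2}$$

They also showed that $\mathcal F_x$ can be replaced by the larger collection $\tilde{\mathcal F}_x$ of all subspaces $L\ni x$ with $\operatorname{ri}(L\cap D)\neq\emptyset$. When $\operatorname{ri}D\ne\emptyset$, the single subspace $L=X$ is enough [9, 13]. Later developments can be found in [7, 17]. Recent formulas of Caro and Hantoute [6] avoid the normal cones by bringing in the nonactive functions with suitable weights. Our concern is formula (1.1) itself, which uses only the almost active functions.

Fix $D$. There are two natural ways to improve the theorem of Li and Ng for all families on $D$: to require the equality in (1.2) at fewer points, and to intersect over fewer subspaces. We determine how far each can go when $D$ is infinite dimensional and is the domain of some proper lower semicontinuous (lsc) convex function. This covers all infinite-dimensional closed convex sets.

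Both questions have the same answer (Theorems 3.1 and 3.2). The set of points, or the union of the subspaces, must meet every member of an explicit family of homothetic subsets of $D$, which we call *blocks*.

Now let $X$ be separable, and let $n(D)$ be the least number of members of $\tilde{\mathcal F}_x$ that yield $\partial\psi(x)$ for all families on $D$ satisfying (1.2). This number does not depend on $x$. It is governed by the intrinsic core $\operatorname{icr}D$ and by the space $E:=\operatorname{span}(D-D)$, which carries a natural Banach topology. Our main result, Theorem 4.1, together with Corollary 3.3, gives the following when $\operatorname{ri}D=\emptyset$.

| Assumptions | Number of subspaces |
|---|---|
| $E$ separable, $\operatorname{icr}D\ne\emptyset$ | $n(D)=\aleph_0$ |
| $E$ separable, $\operatorname{icr}D=\emptyset$ | $\mathfrak d\le n(D)\le\operatorname{cof}(\mathcal N)$, with $n(D)=\operatorname{cof}(\mathcal N)$ if $E$ is superreflexive |
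| $E$ nonseparable | $\mathfrak d\le n(D)\le\mathfrak c$, with $n(D)=\mathfrak c$ if $X$ is reflexive or $\operatorname{icr}D\ne\emptyset$ |

Here $\mathfrak d$ is the dominating number, $\operatorname{cof}(\mathcal N)$ is the cofinality of the ideal of Lebesgue null sets, and $\mathfrak c=2^{\aleph_0}$. All three are uncountable.

In particular, for such a domain with closed affine hull in a separable Hilbert space, either one subspace suffices or exactly $\operatorname{cof}(\mathcal N)$ are needed. The value $\mathfrak d$ occurs in every nonreflexive separable space (Proposition 4.3). Random choice does not help: if $n(D)$ is uncountable, then for every random sequence of vectors there is one fixed function for which their spans fail almost surely (Theorem 4.4).

These bounds concern subspaces chosen before the functions. For one given family, countably many always suffice (Remark 3.1).

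We know of no earlier bounds on the number of subspaces in (1.1), but the arguments have several precedents. The coincidence of lsc convex functions that agree on a dense set was studied by Benoist and Daniilidis [3] and László [12]. The link between $\operatorname{cof}(\mathcal N)$ and the order of $\ell_1$ is due to Bartoszyński [1]; see Fremlin [8, section 529] for $L^p$. The bounds $\mathfrak d$ and $\operatorname{cof}(\mathcal N)$ are familiar from the theory of analytic P-ideals and directed orders [18, 19], whose coding arguments we adapt to convex sets. The use of almost supporting functionals together with the Gurarii–James estimates comes from Matoušková's work on Haar null convex sets [14]; see also [15] for reflexive spaces.

Section 2 introduces blocks and the space $E$. Section 3 contains the two characterizations, and section 4 contains the bounds and examples.

## 2. Notation and preliminary results

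Closures in $X^*$ are weak\* closures, and $\mathbb N=\{1,2,\dots\}$. We write $\Gamma(X)$ for the set of proper lsc convex functions on $X$. The symbols $\operatorname{cl}f$, $\partial_\epsilon f$, and $\mathrm N_A$ denote the lsc hull, the $\epsilon$-subdifferential, and the normal cone.

As in [13, 21], $\operatorname{ri}A$ is the interior of $A$ in $\operatorname{aff}A$ when $\operatorname{aff}A$ is closed, and is empty otherwise. A point $a$ of a convex set $A$ belongs to $\operatorname{icr}A$ if $A-a$ absorbs every vector of $\operatorname{span}(A-A)$. The gauge of a closed convex set $A\ni0$ is nonnegative, sublinear, and lsc, and it is at most $1$ exactly on $A$.

Throughout, a *domain* is an infinite-dimensional set $D=\operatorname{dom}h$ with $h\in\Gamma(X)$. We fix $D$ and $h$. For every family on $D$, the functions $\psi_{\rm cl}\le\operatorname{cl}\psi$ belong to $\Gamma(X)$ and are finite on $D$.

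We use the following cardinals; see [2, 4].

- $\mathfrak d$ is the least number of compact sets covering $\mathbb N^{\mathbb N}$.
- $\operatorname{cov}(\mathcal N)$ is the least number of Lebesgue null sets covering $[0,1]$.
- $\operatorname{cof}(\mathcal N)$ is the least size of a family of null sets such that every null set is contained in one of them.

They are uncountable, and $\max\{\mathfrak d,\operatorname{cov}(\mathcal N)\}\le\operatorname{cof}(\mathcal N)\le\mathfrak c$. The next lemma is Bartoszyński's characterization of $\operatorname{cof}(\mathcal N)$; see [2, section 2.3] and [4, section 5].

**LEMMA 2.1.** *Let $Q$ be a countably infinite set, and let $b:\mathbb N\to\mathbb N$ tend to infinity. Consider families $\mathcal W$ of sequences $W=(W(k))_k$ of subsets of $Q$ with $\#W(k)\le b(k)$, having the following property: for each $\alpha\in Q^{\mathbb N}$, some $W\in\mathcal W$ satisfies $\alpha(k)\in W(k)$ for all large $k$. The least cardinality of such a family is $\operatorname{cof}(\mathcal N)$.*

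### 2.1. Supremum functions

From [13] we use only the following result. It combines Lemma 2.3, Proposition 2.5, and the implication (3.1)$\Rightarrow$(3.2) of Theorem 3.1 in that paper.

**LEMMA 2.2.** *If a family on $D$ satisfies (1.2), then*

$$\partial\psi(x)=\bigcap_{L\in\mathcal F_x}S_L(x)=\bigcap_{L\in\tilde{\mathcal F}_x}S_L(x)\quad\text{for each }x\in D.$$

The next lemma describes the contribution of a single subspace.

**LEMMA 2.3.** *Consider a family on $D$, and let $x\in D$ and $L\in\tilde{\mathcal F}_x$.*

(i) *If $x^*\in S_L(x)$, then $\psi(x)+\langle x^*,y-x\rangle\le\psi_{\rm cl}(y)$ for each $y\in L\cap D$.*

(ii) *If the family consists of one function $\psi\in\Gamma(X)$, and $x$ minimizes $\psi$ on $L$, then $0\in S_L(x)$.*

*Proof.* (i) Let $i\in I_\epsilon(x)$, $u^*\in\partial_\epsilon f_i(x)$, $v^*\in\mathrm N_{L\cap D}(x)$, and $y\in L\cap D$. A continuous affine minorant of $f_i$ also minorizes $\operatorname{cl}f_i$, so

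$$\langle u^*+v^*,y-x\rangle\le(\operatorname{cl}f_i)(y)-f_i(x)+\epsilon\le\psi_{\rm cl}(y)-\psi(x)+2\epsilon .$$

This bound is preserved by convex combinations and weak\* limits. Now let $\epsilon\to0$.

(ii) The subspace $Y:=\operatorname{aff}(L\cap D)-x$ is closed, $Y\subseteq L$, and $Y^\perp\subseteq\mathrm N_{L\cap D}(x)$. Suppose that $0\notin\operatorname{cl}(\partial_\epsilon\psi(x)+Y^\perp)$ for some $\epsilon>0$. This convex set is nonempty, so some $v\in X$ has a negative supremum on it. Then $v$ is annihilated by $Y^\perp$, and hence $v\in Y$. The formula for the support function of the $\epsilon$-subdifferential [21, Theorem 2.4.11] gives

$$0>\sup_{u^*\in\partial_\epsilon\psi(x)}\langle u^*,v\rangle=\inf_{s>0}\frac{\psi(x+sv)-\psi(x)+\epsilon}{s}\ge0,$$

a contradiction. □

### 2.2. Blocks

Fix $x_0\in D$ and put

$$C:=\{y\in X:\|y-x_0\|\le1,\ h(y)\le h(x_0)+1\}.$$

A *block* is a set of the form

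$$(1-t)a+tC,\qquad a\in D,\quad 0<t\le1 .$$

Each block is a bounded closed convex subset of $D$ on which $h$ is bounded above.

A set $T\subseteq X$ is *piercing* if it meets every block. We denote by $\tau(D)$ the least cardinality of a piercing set. Theorem 3.1 will show that these notions do not depend on $h$ or $x_0$. Letting $t\to0$, we see that $T\cap D$ is dense in $D$ whenever $T$ is piercing. In particular, $\tau(D)$ is infinite.

In arguments that are invariant under translation, we assume that $x_0=0$ and write $p$ for the gauge of $C$. Then $p\ge\|\cdot\|$. By the convexity of $h$, the set $C$ absorbs each point of $D$, so $\operatorname{dom}p=\operatorname{cone}D$.

**LEMMA 2.4.** (i) *Let $g\in\Gamma(X)$ be finite on $D$. If $g(a)<r$ for some $a\in D$, then $g<r$ on some block.*

(ii) *Every block $H$ contains a point $w$ such that the gauge $q$ of $H-w$ is finite on $D-w$.*

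*Proof.* (i) The closed sets $C\cap\{g\le k\}$, $k\in\mathbb N$, cover $C$. By Baire's theorem, one of them has nonempty interior relative to $C$. Since $C$ is bounded and convex, $g\le k$ on $(1-s)z+sC$ for some $z\in C$ and $s\in(0,1)$. For small $t\in(0,1)$, we then have $g\le(1-t)g(a)+tk<r$ on

$$(1-t)a+t(1-s)z+tsC,$$

and this set is a block.

(ii) Assume that $x_0=0$, and let $H=(1-t)a+tC$. Choose $\theta>0$ with $\theta p(a)<1$, and put $w:=(1-t+t\theta)a\in H$. For $d\in D$,

$$w+s(d-w)-(1-t)a=\big[t\theta-s(1-t+t\theta)\big]a+sd .$$

For small $s>0$, the bracket lies in $[0,t\theta]$, and the value of $p$ at this vector is at most $t\theta p(a)+sp(d)\le t$. Thus $w+s(d-w)\in H$. □

The next lemma produces a function whose decrease from $x$ can be detected only in the directions of a prescribed block.

**LEMMA 2.5.** *Let $H$ be a block and $x\in D\setminus H$. There is $\psi\in\Gamma(X)$ with $\operatorname{dom}\psi=D$, $\psi(x)=0$, and $\min\psi=-1$ such that $\psi\ge0$ on every affine subspace that contains $x$ and misses $H$.*

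*Proof.* Take $w$ and $q$ from Lemma 2.4(ii), and define

$$\rho(y):=\min_{0\le s\le1}\big[q\big(y-(1-s)x-sw\big)-s\big].$$

The bracket is jointly convex and lsc in $(y,s)$, and $[0,1]$ is compact. Hence $\rho$ is convex and lsc, and clearly $\rho\ge-1$. Taking $s=1$ shows that $\rho$ is finite on $D$ and that $\rho(w)=-1$. Taking $s=0$ gives $\rho(x)\le0$.

If $\rho(y)<0$, then $q(y-(1-s)x-sw)<s$ for some $s\in(0,1]$. Dividing by $s$, we obtain $x+(y-x)/s\in H$. Therefore $\rho\ge0$ on every affine subspace through $x$ that misses $H$. In particular, $\rho(x)=0$. The function

$$\psi:=\max\big\{\rho,\ h-1-\max\{h(x),h(w)\}\big\}$$

has all the required properties. □

### 2.3. The space spanned by the domain

In this subsection, $x_0=0$. Since $p$ is lsc and sublinear and $p\ge\|\cdot\|$, any series with $\sum_kp(u_k)<\infty$ converges in $X$ and satisfies

$$p\Big(\sum_ku_k\Big)\le\sum_kp(u_k). \tag{2.1}$$

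We equip $E:=\operatorname{span}(D-D)=\operatorname{span}C$ with the norm

$$|v|:=\inf\{p(u)+p(u'):v=u-u'\},$$

which is the gauge of $\operatorname{co}(C\cup-C)$. By (2.1), absolutely convergent series converge in $E$, so $E$ is a Banach space. By the closed graph theorem, its topology is the only Banach topology on $E$ for which the inclusion into $X$ is continuous. Separability and superreflexivity of $E$ refer to this topology.

We also need the gauge $|\cdot|_0$ of the closure of $\operatorname{co}(C\cup-C)$ in $X$. It is lsc on $X$, and $\|\cdot\|\le|\cdot|_0\le|\cdot|$ on $E$.

**LEMMA 2.6.** *If $\operatorname{icr}D\neq\emptyset$, then $C$ has nonempty interior in $E$. If $\operatorname{icr}D\ne\emptyset$ or $X$ is reflexive, then $|\cdot|$ and $|\cdot|_0$ are equivalent on $E$.*

*Proof.* If $a\in\operatorname{icr}D$, the closed subsets $kC-ma$ $(k,m\in\mathbb N)$ cover $E$, and Baire's theorem gives the first assertion. In this case $z+r\operatorname{co}(C\cup-C)\subseteq C$ for some $z\in C$ and $r>0$. Since $C$ is closed in $X$, the inequality $|v|_0\le1$ implies $z+rv\in C$, and so $|v|\le2/r$.

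If $X$ is reflexive, then $\operatorname{co}(C\cup-C)$ is weakly compact, and the two norms are equal. □

Our lower bounds come from the next two lemmas.

**LEMMA 2.7.** *Suppose that $X$ is separable and $(E,|\cdot|_0)$ is not. Then $C$ contains $\mathfrak c$ blocks whose mutual $|\cdot|_0$-distances are bounded below by a positive constant.*

*Proof.* There are $\epsilon\in(0,1)$ and an uncountable set $A\subseteq C$ with $|a-a'|_0>\epsilon$ for distinct $a,a'\in A$. Since $X$ is separable, we may discard countably many points and assume that $A$ has no isolated point in the topology of $X$.

The set $\{(y,y'):|y-y'|_0>\epsilon\}$ is open in $X\times X$. We can therefore choose inductively closed balls $U_\sigma$ of $X$, indexed by finite binary strings and centered in $A$, with the following properties: the radii are positive and tend to $0$ with the length of $\sigma$; $U_{\sigma0}\cup U_{\sigma1}\subseteq U_\sigma$; and $|y-y'|_0>\epsilon$ on $U_{\sigma0}\times U_{\sigma1}$.

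The infinite branches determine $\mathfrak c$ points $a_\xi\in C$ at mutual $|\cdot|_0$-distances greater than $\epsilon$. The block $(1-t)a_\xi+tC$ lies in $C$ and within $|\cdot|_0$-distance $2t$ of $a_\xi$. Take $t=\epsilon/8$. □

**LEMMA 2.8.** *Suppose that $\operatorname{icr}D=\emptyset$ and $(E,|\cdot|_0)$ is separable. Then there are $u_n^*\in X^*$ and $c_n\in C$ such that*

$$-2^{-n}\le u_n^*\le1\ \text{ on }C,\qquad\langle u_n^*,c_n\rangle\ge\tfrac12,\qquad\langle u_n^*,v\rangle\to0\ \text{ for each }v\in E. \tag{2.2}$$

*Given any such sequences, define, for $y\in C$ and $\alpha\in\mathbb N^{\mathbb N}$,*

$$\lambda_n:=u_n^*+2^{-n},\qquad W_y(k):=\{n:\lambda_n(y)\ge2^{-k-2}\},\qquad H_\alpha:=\tfrac12\sum_k2^{-k}c_{\alpha(k)}+\tfrac12C .$$

*Then each $W_y(k)$ is finite, each $H_\alpha$ is a block contained in $C$, and*

$$y\in H_\alpha\ \Longrightarrow\ \alpha(k)\in W_y(k)\ \text{ for all }k. \tag{2.3}$$

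*Proof.* Let $(d_j)$ be $|\cdot|_0$-dense in $C$, with $d_1=0$, and put $z:=\sum_j2^{-j}d_j\in C$. Fix $n$, and let $\delta:=2^{-n-2}$.

There is $c\in C$ with $z+\delta(z-c)\notin C$. Otherwise the convex cone generated by $C-z$ would be symmetric, hence equal to $E$, and $z$ would belong to $\operatorname{icr}D$.

Choose $u_n^*\in X^*$ whose value at $z+\delta(z-c)$ is less than $m:=\inf_Cu_n^*$. With $M:=\sup_Cu_n^*$, we have

$$0\le\langle u_n^*,z\rangle-m<\delta\langle u_n^*,c-z\rangle\le\delta(M-m).$$

Thus $M>m$, and we may normalize so that $M-m=1$. The series $\sum_j2^{-j}(\langle u_n^*,d_j\rangle-m)$ has nonnegative terms and sum less than $\delta$. Hence

$$0\le\langle u_n^*,d_j\rangle-m\le2^j\delta\quad\text{for each }j.$$

The case $j=1$ gives $-2\delta\le m\le0$, and so $3/4\le M\le1$. This proves the first assertion in (2.2) and allows us to choose $c_n$. It also gives $|\langle u_n^*,d_j\rangle|\le2^{j-n-2}$ and $|\langle u_n^*,v\rangle|\le|v|_0$ for $v\in E$. By density, $u_n^*\to0$ pointwise on $C$, and therefore on $E$. In particular, the sets $W_y(k)$ are finite.

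Since $C$ is bounded, closed, and convex, $H_\alpha$ is a block contained in $C$. The continuous affine functions $\lambda_n$ are nonnegative on $C$. For $y\in H_\alpha$, it follows that

$$\lambda_{\alpha(k)}(y)\ge2^{-k-1}\lambda_{\alpha(k)}(c_{\alpha(k)})\ge2^{-k-2},$$

which is (2.3). □

## 3. Test sets and sufficient collections of subspaces

We call $T\subseteq X$ a *test set* for $D$ if (1.1) holds for every family on $D$ such that $\operatorname{cl}\psi=\psi_{\rm cl}$ on $T$. In this language, [9] shows that $X$ is a test set, and [13] shows that the union in (1.2) is one. The following theorem finds all of them.

**THEOREM 3.1.** *Let $D$ be a domain in a Banach space $X$, and let $T\subseteq X$. The following statements are equivalent:*

(i) *$T$ is piercing.*

(ii) *Any two functions in $\Gamma(X)$ that are finite on $D$ and agree on $T$ agree on $D$.*

(iii) *$T$ is a test set for $D$.*

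*If they fail, then the failure of* (iii) *is witnessed by a family of two functions.*

*Proof.* [(i)$\Rightarrow$(ii)]. Let $g_1,g_2\in\Gamma(X)$ be finite on $D$, with $g_1(a)<g_2(a)$ for some $a\in D$. Choose a continuous affine function $\ell\le g_2$ with $\ell(a)>g_1(a)$. By Lemma 2.4(i), $g_1-\ell<0$ on a block. Hence $g_1<g_2$ at some point of $T$.

[(ii)$\Rightarrow$(iii)]. If $\operatorname{cl}\psi=\psi_{\rm cl}$ on $T$, then the equality holds on $D$. Let $L$ be finite dimensional, $y\in\operatorname{cl}(L\cap D)$, and $z\in\operatorname{ri}(L\cap D)$. The segment $[z,y)$ lies in $D$, and a function in $\Gamma(X)$ that is finite at $z$ tends to its value at $y$ along this segment. Thus (1.2) holds, and Lemma 2.2 applies.

[(iii)$\Rightarrow$(i)]. Suppose that $T$ misses a block $H$. With $w$ and $q$ as in Lemma 2.4(ii), put

$$g:=\max\{q(\cdot-w),\ h-\sup\nolimits_Hh\}.$$

Then $g\in\Gamma(X)$, $\operatorname{dom}g=D$, $g\ge0=g(w)$, and $\{g\le1\}=H$.

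The set $H-w$ absorbs each point of $D-w$, so it contains a linearly independent sequence $(e_k)$. Choose a linear functional $\varphi$ on $X$, necessarily discontinuous, with $\varphi(e_k)=(-1)^kk$. Define

$$f_\pm:=\max\{g,\ 1\pm\varphi(\cdot-w)\}.$$

These two functions form a family on $D$, with $\psi=\max\{g,1+|\varphi(\cdot-w)|\}$.

We claim that, for each $y\in D$ and $r\in\mathbb R$, there is a sequence $y_k\to y$ with

$$\varphi(y_k-w)=r\quad\text{and}\quad\limsup_kg(y_k)\le g(y). \tag{3.1}$$

Let $\beta:=\varphi(y-w)$. If $\beta=r$, take the constant sequence. Otherwise put

$$s_k:=\frac{r-\beta}{\varphi(e_k)-\beta},\qquad y_k:=(1-s_k)y+s_k(w+e_k),$$

where $k$ runs through the large integers of the parity for which $s_k\in(0,1)$. Since $s_k\to0$, the $e_k$ are bounded, and $g(w+e_k)\le1$, the claim follows.

The functions $g$ and $\max\{g,1\}$ are lsc minorants of $f_\pm$ and $\psi$, respectively, and they equal $+\infty$ outside $D$. Applying (3.1) with $r=\mp1$ and with $r=0$, we obtain

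$$\operatorname{cl}f_\pm=g,\qquad\operatorname{cl}\psi=\max\{g,1\}.$$

Consequently, $\operatorname{cl}\psi=\psi_{\rm cl}$ outside $H$, and in particular on $T$.

Now $\psi(w)=1=\min\psi$, so $0\in\partial\psi(w)$. On the other hand, $f_\pm(w)=1$ and $(\operatorname{cl}f_\pm)(w)=0$, so $\partial_\epsilon f_\pm(w)=\emptyset$ for $\epsilon<1$. Every $S_L(w)$ is therefore empty, and (1.1) fails. □

Let $x\in D$. We call a nonempty collection $\mathcal L\subseteq\tilde{\mathcal F}_x$ *sufficient at $x$* if

$$\partial\psi(x)=\bigcap_{L\in\mathcal L}S_L(x) \tag{3.2}$$

for every family on $D$ satisfying (1.2). Statement (iii) below shows that restricting attention to lsc data would not reduce the number of subspaces needed.

**THEOREM 3.2.** *Let $D$ be a domain in a Banach space $X$, let $x\in D$, and let $\emptyset\ne\mathcal L\subseteq\tilde{\mathcal F}_x$. The following statements are equivalent:*

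(i) *The union of the members of $\mathcal L$ is piercing.*

(ii) *$\mathcal L$ is sufficient at $x$.*

(iii) *Formula (3.2) holds for every family consisting of one function $\psi\in\Gamma(X)$ with domain $D$.*

*Proof.* [(i)$\Rightarrow$(ii)]. The inclusion $\subseteq$ in (3.2) follows from Lemma 2.2. Let $x^*$ belong to the right-hand side. By Lemma 2.3(i), the function

$$\psi_{\rm cl}-\psi(x)-\langle x^*,\cdot-x\rangle$$

is nonnegative at some point of every block. By Lemma 2.4(i), it is nonnegative on $D$. Since $\psi\ge\psi_{\rm cl}$ and $\operatorname{dom}\psi=D$, we get $x^*\in\partial\psi(x)$.

[(ii)$\Rightarrow$(iii)]. Such a family satisfies (1.2).

[(iii)$\Rightarrow$(i)]. Suppose that a block $H$ misses every $L\in\mathcal L$. Then $x\notin H$, and we take $\psi$ from Lemma 2.5. Lemma 2.3(ii) gives $0\in S_L(x)$ for every $L\in\mathcal L$. However, $0\notin\partial\psi(x)$, because $\min\psi<\psi(x)$. □

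**COROLLARY 3.3.** *Let $D$ be a domain in a separable Banach space, and let $x\in D$. The least cardinality $n(D)$ of a collection sufficient at $x$ is*

$$n(D)=\begin{cases}1,&\operatorname{ri}D\ne\emptyset,\\ \tau(D),&\operatorname{ri}D=\emptyset.\end{cases}$$

*If only finite-dimensional subspaces are allowed, the least cardinality is $\tau(D)$ in both cases. It is attained with subspaces of dimension at most two.*

*Proof.* If $\operatorname{ri}D\ne\emptyset$, then $\{X\}$ is sufficient. If $T$ is piercing, then $\{\operatorname{span}\{x,y\}:y\in T\}$ is sufficient. It remains to prove the lower bounds.

Let $\mathcal L$ be sufficient. For each $L\in\mathcal L$, choose a countable dense subset $T_L$ of $\operatorname{ri}(L\cap D)$. Let $H$ be a block, and take $w$ and $q$ from Lemma 2.4(ii). By Lemma 2.4(i), $q(\cdot-w)<1$ on some block. By Theorem 3.2, this inequality holds at a point of $L\cap D$ for some $L\in\mathcal L$. Moving slightly toward a point of $\operatorname{ri}(L\cap D)$, we see that it holds somewhere in $\operatorname{ri}(L\cap D)$.

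The restriction of $q(\cdot-w)$ to the closed affine subspace $\operatorname{aff}(L\cap D)$ is lsc and convex. It is finite on the relatively open set $\operatorname{ri}(L\cap D)$, and hence continuous there. So $T_L$ meets $H$. Thus $\bigcup_LT_L$ is piercing, and $\tau(D)\le\#\mathcal L$ whenever $\mathcal L$ is infinite.

Suppose that $\mathcal L$ is finite. The union of the sets $\operatorname{aff}(L\cap D)$, $L\in\mathcal L$, is closed and piercing, so it contains $D$. One of these affine subspaces must contain $D$. Otherwise, by choosing a point of $D$ outside each of them, we would obtain a polytope covered by finitely many proper affine subspaces of its affine hull. Hence $D\subseteq L$ for some $L\in\mathcal L$. Then $L$ is infinite dimensional and $\operatorname{ri}D=\operatorname{ri}(L\cap D)\ne\emptyset$. □

*Remark 3.1.* Let $X$ be separable, and fix one family on $D$ satisfying (1.2). Choose $y_j\in D$ so that the points $(y_j,\psi_{\rm cl}(y_j))$ are dense in the graph of $\psi_{\rm cl}|_D$. By Lemmas 2.2 and 2.3(i), formula (3.2) holds for this family with the subspaces $\operatorname{span}\{x,y_j\}$. The number $n(D)$ measures the cost of choosing the subspaces without knowing the values of the functions.

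## 4. The least number of subspaces

By section 3, $\tau(D)$ is the least size of a test set. In a separable space it also equals $n(D)$ whenever $\operatorname{ri}D=\emptyset$. We now come to the main result.

**THEOREM 4.1.** *Let $D$ be a domain in a separable Banach space $X$, and let $E$ be the Banach space of section 2.3.*

(i) *If $\operatorname{icr}D\ne\emptyset$ and $E$ is separable, then $\tau(D)=\aleph_0$.*

(ii) *In all other cases, $\mathfrak d\le\tau(D)\le\mathfrak c$; moreover, $\tau(D)\ge\operatorname{cov}(\mathcal N)$ if $X$ is reflexive.*

(iii) *If $E$ is separable, then $\tau(D)\le\operatorname{cof}(\mathcal N)$. Equality holds if, in addition, $E$ is superreflexive and $\operatorname{icr}D=\emptyset$.*

(iv) *If $E$ is nonseparable, and either $X$ is reflexive or $\operatorname{icr}D\ne\emptyset$, then $\tau(D)=\mathfrak c$.*

*Proof.* Assume that $x_0=0$. Since $D$ is piercing, $\tau(D)\le\mathfrak c$. In case (i), every block has nonempty interior in $E$ by Lemma 2.6, so a countable dense subset of $E$ is piercing. Assertion (iv) follows from Lemmas 2.6 and 2.7.

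*Proof of* (ii). If $(E,|\cdot|_0)$ is nonseparable, then $\tau(D)=\mathfrak c$ by Lemma 2.7. Suppose that it is separable. Then $\operatorname{icr}D=\emptyset$, since otherwise Lemma 2.6 would put us in case (i). Thus Lemma 2.8 applies. If $T$ is piercing, it meets every $H_\alpha$, and (2.3) gives

$$\mathbb N^{\mathbb N}=\bigcup_{y\in T\cap C}\ \prod_kW_y(k). \tag{4.1}$$

Each product is compact, so $\#T\ge\mathfrak d$.

Now let $X$ be reflexive, so that $C$ is weakly compact. The functions $\lambda_n$ are weakly continuous and uniformly bounded on $C$, and they tend to $0$ pointwise. By dominated convergence, they are weakly null in the Banach space of weakly continuous functions on $C$. Mazur's theorem gives finitely supported probability measures $\mu_k$ on $\mathbb N$ such that

$$\sum_n\mu_k(\{n\})\lambda_n\le2^{-k-3}\quad\text{on }C.$$

As $\lambda_n\ge0$ on $C$, we obtain $\mu_k(W_y(k))\le1/2$ for all $y\in C$ and all $k$. Every product in (4.1) is therefore null for $\mu:=\bigotimes_k\mu_k$. In particular, $\mu$ vanishes on points, so it is Borel isomorphic to Lebesgue measure on $[0,1]$ [11, Theorem 17.41]. Hence $\#T\ge\operatorname{cov}(\mathcal N)$.

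*Proof of the upper bound in* (iii). Let $Q$ be a countable dense additive subgroup of $E$. For each $v\in Q$, fix a decomposition

$$v=v^+-v^-,\qquad p(v^+)+p(v^-)\le2|v| .$$

Take a family $\mathcal W$ of size $\operatorname{cof}(\mathcal N)$ as in Lemma 2.1, with $b(k)=2^k$. For $W\in\mathcal W$, $u\in Q$, and $m\in\mathbb N$, put

$$y(W,u,m):=u+\sum_{k\ge m}\ \sum_{v\in W(k),\ |v|\le4^{-k}}v^+ .$$

These series converge absolutely, and they define at most $\operatorname{cof}(\mathcal N)$ points. We show that these points form a piercing set.

Write a given block as $z+tC$, where $z\in E$. Choose $u_k\in Q$ with $|z-u_k|\le4^{-k-1}$, and put $v_k:=u_{k+1}-u_k$. Then $|v_k|\le4^{-k}$. There are $W\in\mathcal W$ and $m$ such that $2^{2-m}\le t$ and $v_k\in W(k)$ for all $k\ge m$. Since $z=u_m+\sum_{k\ge m}v_k$,

$$y(W,u_m,m)-z=\sum_{k\ge m}\Big(v_k^-+\sum_{v\in W(k)\setminus\{v_k\},\ |v|\le4^{-k}}v^+\Big).$$

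By (2.1), the value of $p$ at this vector is at most $\sum_{k\ge m}2^k\cdot2\cdot4^{-k}=2^{2-m}\le t$. Thus $y(W,u_m,m)\in z+tC$.

*Proof of the equality in* (iii). Suppose also that $E$ is superreflexive and $\operatorname{icr}D=\emptyset$. Take sequences satisfying (2.2). The restrictions of the $u_n^*$ to $E$ have norms in $[1/2,1]$. They are weakly null in $E^*$, because $E$ is reflexive. Conditions (2.2) survive passage to a subsequence. By the Bessaga–Pełczyński selection principle, we may therefore assume that these restrictions form a basic sequence.

The Gurarii–James theorem [10] states that a seminormalized basic sequence in a superreflexive space satisfies an upper $\ell_r$-estimate for some $r>1$. Since $E^*$ is superreflexive, there are $r>1$ and $K>0$ such that

$$\Big\|\sum_{n\in F}u_n^*\Big\|_{E^*}\le K(\#F)^{1/r}\quad\text{for each finite }F\subseteq\mathbb N .$$

Let $y\in C$ and $F:=\{n\in W_y(k):n\ge k+3\}$. Then $|y|\le1$, and $\langle u_n^*,y\rangle\ge2^{-k-3}$ for $n\in F$. Hence $2^{-k-3}\#F\le K(\#F)^{1/r}$, and so

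$$\#W_y(k)\le k+2+(2^{k+3}K)^{r/(r-1)}.$$

This bound does not depend on $y$. By (4.1) and Lemma 2.1, every piercing set has at least $\operatorname{cof}(\mathcal N)$ elements. □

**COROLLARY 4.2.** *Let $D$ be a domain with closed affine hull in a separable superreflexive Banach space. Then $n(D)=1$ if $\operatorname{ri}D\ne\emptyset$, and $n(D)=\operatorname{cof}(\mathcal N)$ otherwise.*

*Proof.* The space $E$ is a closed subspace of $X$ with an equivalent norm, so it is separable and superreflexive. If $\operatorname{ri}D=\emptyset$, then $\operatorname{icr}D=\emptyset$ by Lemma 2.6. Apply Corollary 3.3 and Theorem 4.1(iii). □

The general lower bound $\mathfrak d$ cannot be raised.

**PROPOSITION 4.3.** *Every nonreflexive separable Banach space $X$ contains a closed convex set $D$ with $\operatorname{aff}D=X$ and $n(D)=\tau(D)=\mathfrak d$.*

*Proof.* Matoušková and Stegall [16] proved that $X$ contains a closed convex set $D$ with empty interior that contains a translate of every compact subset of $X$. For this set, $E=X$, and $\operatorname{icr}D=\emptyset$ by Lemma 2.6. Hence $n(D)=\tau(D)\ge\mathfrak d$. We may assume that $x_0=0\in D$ and that $h$ is the indicator function of $D$. Then $C=D\cap B_X$, where $B_X$ is the closed unit ball.

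There is $r>0$ such that every compact subset of $rB_X$ has a translate in $C$. If not, choose compact sets $A_k\subseteq4^{-k}B_X$ with no translate in $C$. The set $A:=\{0\}\cup\bigcup_k2^kA_k$ is compact, so $z+A\subseteq D$ for some $z$. For large $k$ we have $2^{-k}(z+A)\subseteq C$. Then $2^{-k}z+A_k\subseteq C$, a contradiction.

Being a continuous image of $\mathbb N^{\mathbb N}$, the space $X$ is a union of $\mathfrak d$ compact sets. For each $j\in\mathbb N$, it is therefore a union of $\mathfrak d$ compact sets of diameter at most $r/j$. For each such set $A'$, choose $y$ with $y-A'\subseteq j^{-1}C$. This point belongs to $z+tC$ for all $z\in A'$ and $t\ge1/j$. The chosen points form a piercing set of size at most $\mathfrak d$. □

*Remark 4.1.* One has $\operatorname{cof}(\mathcal N)<\mathfrak c$ in the Sacks model and $\mathfrak d<\operatorname{cov}(\mathcal N)$ in the random model, while the continuum hypothesis makes all these cardinals equal [4, section 11]. Thus ZFC does not decide whether fewer than $\mathfrak c$ subspaces suffice for the positive cone of $\ell_2$. Also, if $\mathfrak d<\operatorname{cov}(\mathcal N)$, then a separable Banach space is reflexive exactly when it has no domain with $n(D)=\mathfrak d$.

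The next theorem strengthens the failure of countable collections to failure of random ones. No independence or moment assumption is made.

**THEOREM 4.4.** *Let $D$ be a domain in a separable Banach space $X$ such that $\operatorname{icr}D=\emptyset$ or $E$ is nonseparable. Let $x\in D$, let $(v_j)$ be a sequence of Borel random vectors in $X$, and put $L_m:=\operatorname{span}\{x,v_1,\dots,v_m\}$. Then there is a nonrandom $\psi\in\Gamma(X)$ with domain $D$ such that $\min_X\psi=-1$ and, almost surely,*

$$\min_{L_m}\psi=\psi(x)=0\quad\text{for all }m.$$

*For the family $\{\psi\}$, it follows that $0\in\big(\bigcap_mS_{L_m}(x)\big)\setminus\partial\psi(x)$ almost surely.*

*Proof.* If $F\subseteq X$ is closed, then the tuples $(v_1,\dots,v_m)$ for which $L_m$ meets $F$ form an $F_\sigma$ set. Indeed, they form the projection of a closed set along $\mathbb R^{m+1}$. Thus the events below are measurable.

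By Lemmas 2.5 and 2.3(ii), it is enough to find a block that each $L_m$ misses almost surely. Translate so that $x_0=0$. The $L_m$ become increasing finite-dimensional affine subspaces. Each $L_m\cap C$ is a bounded closed subset of a finite-dimensional subspace of $E$, so it is compact in $E$.

Suppose first that $(E,|\cdot|_0)$ is nonseparable. Each realization of $L_m$ meets only finitely many of the blocks in Lemma 2.7. For $\delta>0$, only finitely many of these blocks can be met by $L_m$ with probability at least $\delta$. Otherwise, by Fatou's lemma, infinitely many would be met with positive probability. Hence all but countably many of the blocks have the required property.

Suppose next that $(E,|\cdot|_0)$ is separable. Then $\operatorname{icr}D=\emptyset$ by Lemma 2.6 and the hypothesis, so Lemma 2.8 applies. For each realization and each $k$, we have $\lambda_n\to0$ uniformly on $L_k\cap C$. We can therefore choose $\alpha(k)$ such that

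$$\mathbb P\big(L_k\cap C\cap\{\lambda_{\alpha(k)}\ge2^{-k-2}\}\ne\emptyset\big)\le1/k .$$

If $L_m$ meets $H_\alpha$, then by (2.3) this event occurs for every $k\ge m$. Thus $L_m$ misses $H_\alpha$ almost surely. □

The following examples show that the different cases occur for familiar constraint sets.

*Example 4.1.* Let $X=\ell_2$.

- The closed unit ball has $n(D)=1$.
- The ellipsoid $\{y:\sum_kk^2y_k^2\le1\}$ has $n(D)=\aleph_0$. Here $E$ is a separable weighted Hilbert space, $0\in\operatorname{icr}D$, and $\operatorname{aff}D$ is not closed.
- The positive cone has $n(D)=\operatorname{cof}(\mathcal N)$, by Corollary 4.2.
- The Hilbert cube $\{y:|y_k|\le1/k\text{ for all }k\}$ has $n(D)=\mathfrak c$, because $E$ is isomorphic to $\ell_\infty$.

*Example 4.2.* Let $X=L^r[0,1]$ with $1<r<\infty$. For $D=\{u:u\ge0\}$, we have $E=X$ and $\operatorname{int}D=\emptyset$, so $n(D)=\operatorname{cof}(\mathcal N)$. For $D=\{u:0\le u\le1\}$, we have $E=L^\infty[0,1]$, so $n(D)=\mathfrak c$. In both cases no countable set is a test set, and Theorem 4.4 applies.

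## 5. Conclusions

For a domain in a Banach space, the closure condition of [13] and the intersection in (1.1) can be reduced exactly as long as every block is still met. For domains with closed affine hull in separable superreflexive spaces, the hypothesis $\operatorname{ri}D\neq\emptyset$ in [9, 13] marks a jump from one subspace to $\operatorname{cof}(\mathcal N)$ subspaces.

Theorem 4.1 gives bounds rather than an exact value in two situations, both with $\operatorname{icr}D=\emptyset$. One is when $E$ is separable but not superreflexive. The other is when $E$ is nonseparable and $X$ is not reflexive.

Our last example shows that the gap between $\aleph_0$ and $\mathfrak d$ depends on the separability of $X$, since $\aleph_1<\mathfrak d$ is consistent with ZFC.

*Example 5.1.* For $\gamma<\omega_1$, let $X_\gamma$ be the separable space of continuous functions on $[0,\omega_1)$ that vanish outside $[0,\gamma]$. Let $X:=\bigcup_\gamma X_\gamma$, which is a Banach space under the supremum norm. Let $D$ be its positive cone, and take $C=D\cap B_X$.

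If $z\in X_\gamma$, then $z+tC$ contains the ball of $X_\gamma$ with center $z+\frac t2\mathbf 1_{[0,\gamma]}$ and radius $t/2$. The union of countable dense subsets of the spaces $X_\gamma$ is therefore piercing. Since $D$ is nonseparable, no countable set is piercing. Hence $\tau(D)=\aleph_1$.

## REFERENCES

[1] T. Bartoszyński, *Additivity of measure implies additivity of category*, Trans. Amer. Math. Soc., 281 (1984), pp. 209–213.

[2] T. Bartoszyński and H. Judah, *Set Theory: On the Structure of the Real Line*, A K Peters, Wellesley, MA, 1995.

[3] J. Benoist and A. Daniilidis, *Coincidence theorems for convex functions*, J. Convex Anal., 9 (2002), pp. 259–268.

[4] A. Blass, *Combinatorial cardinal characteristics of the continuum*, in Handbook of Set Theory, Springer, Dordrecht, 2010, pp. 395–489.

[5] A. Brøndsted, *On the subdifferential of the supremum of two convex functions*, Math. Scand., 31 (1972), pp. 225–230.

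[6] S. Caro and A. Hantoute, *Explicit data-dependent characterizations of the subdifferential of convex pointwise suprema and optimality conditions*, preprint, arXiv:2602.12821, 2026.

[7] R. Correa, A. Hantoute, and M. A. López, *Fundamentals of Convex Analysis and Optimization: A Supremum Function Approach*, Springer, Cham, 2023.

[8] D. H. Fremlin, *Measure Theory, Vol. 5: Set-Theoretic Measure Theory*, Torres Fremlin, Colchester, 2008.

[9] A. Hantoute, M. A. López, and C. Zălinescu, *Subdifferential calculus rules in convex analysis: A unifying approach via pointwise supremum functions*, SIAM J. Optim., 19 (2008), pp. 863–882.

[10] R. C. James, *Super-reflexive spaces with bases*, Pacific J. Math., 41 (1972), pp. 409–419.

[11] A. S. Kechris, *Classical Descriptive Set Theory*, Springer, New York, 1995.

[12] S. László, *Some minimax results on dense sets and dense families of functionals in C(K) and B(K)*, preprint, arXiv:1602.02486, 2016.

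[13] C. Li and K. F. Ng, *Subdifferential calculus rules for supremum functions in convex analysis*, SIAM J. Optim., 21 (2011), pp. 782–797.

[14] E. Matoušková, *Convexity and Haar null sets*, Proc. Amer. Math. Soc., 125 (1997), pp. 1793–1799.

[15] E. Matoušková, *Translating finite sets into convex sets*, Bull. London Math. Soc., 33 (2001), pp. 711–714.

[16] E. Matoušková and C. Stegall, *A characterization of reflexive Banach spaces*, Proc. Amer. Math. Soc., 124 (1996), pp. 1083–1090.

[17] P. Pérez-Aros, *Formulae for the conjugate and the subdifferential of the supremum function*, J. Optim. Theory Appl., 180 (2019), pp. 397–427.

[18] S. Solecki and S. Todorčević, *Cofinal types of topological directed orders*, Ann. Inst. Fourier (Grenoble), 54 (2004), pp. 1877–1911.

[19] S. Todorčević, *Analytic gaps*, Fund. Math., 150 (1996), pp. 55–66.

[20] M. Valadier, *Sous-différentiels d'une borne supérieure et d'une somme continue de fonctions convexes*, C. R. Acad. Sci. Paris Sér. A-B, 268 (1969), pp. A39–A42.

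[21] C. Zălinescu, *Convex Analysis in General Vector Spaces*, World Scientific, Singapore, 2002.
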